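\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[boxed]{algorithm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\title{Strategyproof Proportionally Representative Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering is used to choose facilities and representatives from data that individuals report themselves. Aziz, Lee, Morota Chu and Vollen introduced proportionally representative fairness (PRF) for this task and showed that it can conflict with strategyproofness. We prove that, in geometric settings, the conflict costs each group only a bounded number of centers. For every geodesic doubling space, including $\R^m$ under any norm, we give a deterministic anonymous rule under which no agent can bring her nearest center closer by lying, and every group that PRF entitles to $\ell$ centers receives at least $\ell-O(1)$. The rule also satisfies exact proportional fairness for groups of size $O(n/k)$. It uses exactly $k$ centers, relaxes no distance, and its constants depend only on the space. For order-statistic strategyproofness in Euclidean space, a loss of two centers suffices in every dimension. Under either incentive notion, there are networks on which some loss is unavoidable.
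\end{abstract}

\section{Introduction}

Algorithms that make decisions about people often depend on information that only those people can supply. A fairness guarantee for such an algorithm is a statement about its input. If participants gain from distorting that input, the guarantee may say little about the actual population. Fairness and incentives therefore have to be studied together.

We do so for centroid clustering. There is a metric space $(\X,d)$ and a set $N$ of $n$ agents, with agent $i$ located at $x_i\in\X$. A \emph{rule} maps the reported locations to a multiset $X$ of $k\le n$ centers. We work in the \emph{unconstrained} setting, in which any point of $\X$ may be a center. Two fairness axioms are central. \emph{Proportional fairness (PF)}~\cite{CFLM} forbids a group of $n/k$ agents who all prefer some common point to their nearest centers. \emph{Proportionally representative fairness (PRF)}, due to Aziz, Lee, Morota Chu and Vollen~\cite{ALMV}, gives each group of $\ell n/k$ agents $\ell$ centers whose distance from the group is at most its diameter.

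Aziz et al.\ achieve PRF with their Spatial Expanding Approval Rule (SEAR), which is manipulable. For the discrete setting, where centers come from a finite candidate set, they prove that every PRF rule is manipulable. Their argument leaves the unconstrained setting open, but the strategyproof rules available there are far from proportional. Already in the plane, they can deny every center to a group that deserves $\Omega(\sqrt{k})$ of them (Example~\ref{ex:percentile}). This leads to our question. \emph{How much proportional representation must be given up to make truthful reporting a dominant strategy?}

\paragraph{Contributions}
Our main result (Theorem~\ref{thm:main}) is that an additive constant suffices, whatever the values of $n$ and $k$. We design a deterministic rule, \emph{NEAR (Net-based Expanding Approval Rule)}, for arbitrary geodesic doubling spaces. These include finite-dimensional normed spaces, their convex subsets, spheres, and road networks. NEAR is strategyproof in the standard facility location sense, where an agent's cost is the distance to her nearest center. Every group that deserves $\ell$ centers receives $\ell-O(1)$ within the distance prescribed by PRF. In addition, PF holds with no distance approximation for all groups whose size is a sufficiently large constant times $n/k$. To our knowledge, no deterministic strategyproof rule with either guarantee was known, even in the plane. The constants are large and grow exponentially with the dimension.

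We then turn to \emph{order-statistic strategyproofness}, the notion of Aziz et al.\ for agents who care about all centers. In Euclidean space $\R^m$, it is compatible with PRF up to two centers. It is also compatible with no loss of centers if distances are relaxed by a factor of $1+\sqrt m$.

Finally, we show that exact PRF is in general incompatible with each incentive notion in the unconstrained setting, even if distances are relaxed by an arbitrary factor. Table~\ref{tab:results} collects the results.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllcc@{}}
\toprule
 & Strategyproofness & Space & Centers lost & Distance factor\\
\midrule
SEAR~\cite{ALMV} & none & any metric & $0$ & $1$\\
Percentile rules~\cite{SBS} & both notions & $\R^m$, $m\ge2$ & $\Omega(k^{1-1/m})$ & any\\
\midrule
\textbf{Theorem~\ref{thm:main} (NEAR)} & nearest-center & geodesic doubling & $\mathbf{O(1)}$ & $\mathbf 1$\\
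Theorem~\ref{thm:moment} & order-statistic & Euclidean $\R^m$ & $2$ & $1$\\
Theorem~\ref{thm:latin} & order-statistic & Euclidean $\R^m$ & $0$ & $1+\sqrt m$\\
Theorems~\ref{thm:circle} and~\ref{thm:glasses} & either notion & some networks & $0$ is impossible & any\\
\bottomrule
\end{tabular}
\caption{The number of centers that a group may lose relative to its PRF entitlement.}
\label{tab:results}
\end{table}

\section{Related Work}

\subsection{Fair clustering}
Chen et al.~\cite{CFLM} introduced PF, and Micha and Shah~\cite{MS} showed that it can be unattainable in the plane. Kellerhals and Peters~\cite{KP} related PF and PRF to axioms from multi-winner voting. Cookson, Deltl and Oh~\cite{CDO} recently proved that a $2$-approximation of PF exists whenever agent locations are admissible centers. Enlarging the groups is another established relaxation~\cite{KKK}. In particular, the work of Jiang, Munagala and Wang~\cite{JMW} gives exact PF for groups that are larger by an absolute constant factor. These guarantees all take the reports to be truthful.

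\subsection{Comparison with facility location and multi-winner voting}
Strategyproof rules for one facility are well understood on the line~\cite{Moulin} and on networks~\cite{SV}, and Aziz, Lam, Lee and Walsh~\cite{ALLW} study their proportionality on an interval. For arbitrary $k$ in higher dimensions, the standard deterministic rules are dictatorships and the percentile rules of Sui, Boutilier and Sandholm~\cite{SBS}. Much of the remaining theory is negative. Deterministic anonymous strategyproof rules for $k\ge3$ have no bounded approximation of the social cost, even on the line~\cite{FT}. In the plane, they cannot in general be Pareto optimal~\cite{Walsh}. Recent progress on several facilities uses randomization and concerns the social cost~\cite{AMS,Jia}.

In approval-based multi-winner voting, even weak proportionality conflicts with strategyproofness~\cite{Peters,DDEIL}. The impossibility of Aziz et al.\ is a reduction from~\cite{Peters}, whereas ours use the geometry of cycles.

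We borrow several tools. Our grouping of agents is the weighted procedure of SEAR. We use the farthest-first order of Gonzalez~\cite{Gonzalez}, and Lemma~\ref{lem:sponsor} adapts the counting argument behind linear-size compressed net-trees~\cite{HM}. Theorem~\ref{thm:latin} combines percentile rules with the idea of a Latin hypercube~\cite{MBC}. The main new ingredient is a way of compressing a hierarchy of nets that no agent can exploit.

\section{Towards a Guarantee Compatible with Incentives}

We write $B(z,t)$ for the closed ball with center $z$ and radius $t\ge0$, and $d(x,X)=\min_{c\in X}d(x,c)$. The diameter of a set of agents is that of their locations. Centers are counted with multiplicity, as in~\cite{ALMV}.

\begin{definition}[PRF up to $\Delta$ centers]
An outcome $X$ satisfies \emph{$\gamma$-approximate PRF up to $\Delta$ centers} if, for every positive integer $\ell$ and every $S\subseteq N$ with $|S|\ge\ell n/k$ and diameter $y$, at least $\ell-\Delta$ centers lie within distance $\gamma y$ of some member of $S$. We omit $\gamma$ when it is $1$, and $\Delta$ when it is $0$.
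\end{definition}

The case $\gamma=1$, $\Delta=0$ is PRF for unconstrained clustering~\cite{ALMV}. For every $\gamma$, $\gamma$-approximate PRF implies \emph{unanimous proportionality (UP)}: a point reported by $\ell\lceil n/k\rceil$ agents receives at least $\ell$ centers.

\begin{definition}[PF for groups of size $s$]
An outcome $X$ satisfies \emph{PF for groups of size $s$} if, for every $S\subseteq N$ with $|S|\ge s$ and every $q\in\X$, some $i\in S$ has $d(x_i,X)\le d(x_i,q)$.
\end{definition}

\begin{definition}[Strategyproofness]
Fix any reports of the other agents. Let $X$ be the outcome when agent $i$ reports $x_i$, and $\hat X$ the outcome when she reports another point. A rule is \emph{nearest-center strategyproof} if always $d(x_i,X)\le d(x_i,\hat X)$. It is \emph{order-statistic strategyproof}~\cite{ALMV} if the sorted vector of distances from $x_i$ to $\hat X$ is never weakly smaller in every entry, and strictly smaller in some entry, than the corresponding vector for $X$.
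\end{definition}

The two notions agree for $k=1$. For larger $k$, the first forbids any gain in the first entry, and the second forbids gains that are not offset elsewhere. The standard rules with these properties are far from PRF.

\begin{example}\label{ex:percentile}
A percentile rule in $\R^m$, $m\ge2$, fixes a vector in $[0,1]^m$ for each center. It places that center at the corresponding percentiles of the reported coordinates. Divide $[0,1]^m$ into $b^m>k$ equal cubes, where $b=\lfloor k^{1/m}\rfloor+1$. The interior of some cube contains none of the $k$ vectors. For large $n$, put $\lfloor n/(2b)\rfloor$ agents at the origin. Give the other agents coordinates $\pm1$ so that, on every axis, the percentiles occupied by the origin lie strictly inside the range of this cube. The agents at the origin deserve $\Omega(k^{1-1/m})$ centers there and receive none. A serial dictatorship can similarly ignore $n-k$ co-located agents.
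\end{example}

\section{Fairness with Nearest-Center Strategyproofness}

A space is \emph{geodesic} if any two points $q,x$ are joined by a path of length $d(q,x)$. It is \emph{$\Lambda$-doubling}, for an integer $\Lambda$, if every ball can be covered by $\Lambda$ balls of half its radius. A ball of radius $2^j\theta$ is then covered by $\Lambda^j$ balls of radius $\theta$. Hence it contains at most $\Lambda^j$ points that are pairwise more than $2\theta$ apart. Every norm on $\R^m$ gives a geodesic $5^m$-doubling space.

NEAR makes two separate decisions. It first selects the set $Z$ of locations that receive at least one center, which alone determines the agents' costs. It then decides how many centers each location receives. Throughout, let
\[
C=23\Lambda^8\qquad\text{and}\qquad s=Cn/k .
\]

\paragraph{Nets}
A \emph{scale} is a number $r=2^j$ with $j\in\mathbb Z$. Before seeing the reports, we fix a set $P_r\subseteq\X$ for each scale such that
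\begin{enumerate}[label=(N\arabic*),noitemsep]
\item $P_{2r}\subseteq P_r$;
\item every point of $\X$ is within distance $r$ of a point of $P_r$;
\item every ball of radius $58r$ contains at most $\Lambda^8$ points of $P_r$.
\end{enumerate}
Such sets exist. Take each $P_r$ to be maximal with pairwise distances at least $r/2$, starting from $r=1$, choosing a superset of $P_{2r}$ when $r<1$, and choosing a subset of $P_{r/2}$ when $r>1$. Maximality gives (N2), by induction when $r>1$. Property (N3) holds because $r/2>2\cdot58r/2^8$.

\paragraph{Choosing the locations}
For $A\subseteq\X$, let $\mu(A)$ be the number of agents who report a point of $A$, and let $f(A)=\lfloor\mu(A)/s\rfloor$. We call $A$ \emph{heavy} if $f(A)\ge1$. We say that $A$ \emph{absorbs} $U$ if
\[
f(A\cup U)=f(A).
\]
Two facts are used repeatedly.
\begin{enumerate}[label=(A\arabic*),noitemsep]
\item If $A$ absorbs $U$, then it absorbs every subset of $U$.
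\item If $A$ absorbs a heavy set $H$, then $A$ is heavy and $A\cap H$ contains an agent.
\end{enumerate}
Fact (A1) and the first half of (A2) follow from monotonicity of $f$. If $A\cap H$ contained no agent, we would have $\mu(A\cup H)\ge\mu(A)+s$, which proves the second half.

\begin{definition}[Active pairs]\label{def:active}
Let $r$ be a scale and $p\in P_r$. The \emph{district} of the pair $(p,r)$ is $B(p,18r)$. A ball $B(z,t)$ is \emph{small at scale $r$} if $8t\le r$, and \emph{remote from $(p,r)$} if $d(p,z)\ge4r+8t$. The pair is \emph{active} if its district is heavy and is absorbed by no ball that is small at scale $r$ or remote from $(p,r)$. We set
\[
Z=\{p:(p,r)\text{ is active for some }r\}\ \cup\ \{p:\{p\}\text{ is heavy}\}.
\]
\end{definition}

The idea is as follows. An agent is already counted in the districts of the net points near her, so it is natural to open every net point with a heavy district. This would open far too many points, because a tight cluster makes districts heavy at all larger scales. We therefore skip a scale when a small ball accounts for all the complete quotas in the district. If a distant agent could complete a further quota by lying, then that quota is already visible at her own scale, and the net points there serve her at least as well. The clause about remote balls stops her from pulling the edge of the open region towards herself.

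\paragraph{Choosing the multiplicities}
We use the following \emph{grouping procedure with quota $s$}. Every agent starts with weight $1$. While the total weight is at least $s$, choose a reported location $a_g$ and a radius $\rho_g$, with $\rho_g$ as small as possible, such that $B(a_g,\rho_g)$ has weight at least $s$. Form a group $g$ with \emph{anchor} $a_g$ by removing weight exactly $s$ from this ball. This yields $\lfloor n/s\rfloor=\lfloor k/C\rfloor$ groups with nondecreasing radii.

Next, list the groups in farthest-first order: each successive group has an anchor farthest from the anchors already listed. Let $\delta_g$ be that distance, with $\delta_g=\infty$ for the first group. These values are nonincreasing along the list. Hence, for every $\theta\ge0$,
\begin{enumerate}[label=(F),noitemsep]
\item the anchors of the groups with $\delta_g>\theta$ are pairwise more than $\theta$ apart, and every anchor is within $\theta$ of one of them.
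\end{enumerate}
A group $g$ is \emph{eligible} for a pair $(p,r)$ if
\begin{equation}\label{eq:eligible}
d(p,a_g)\le58r\qquad\text{and}\qquad r/16<\tau\le116r\ \text{ for some }\tau\in\{\rho_g,\delta_g\}.
\end{equation}
Each group places $C$ centers, as specified in Algorithm~\ref{alg:near}. Co-located agents are treated as one weighted point, and all ties are broken without reference to the agents' names.

\begin{algorithm}[t]
\caption{NEAR (Net-based Expanding Approval Rule)}\label{alg:near}
\begin{enumerate}[label=\arabic*.,noitemsep]
\item If $k<C$, return $k$ copies of a fixed point.
\item Determine the active pairs and the set $Z$ of Definition~\ref{def:active}.
\item Run the grouping procedure with quota $s=Cn/k$.
\item Assign each active pair $(p,r)$ to an eligible group, which places one center at $p$.
\item Each group $g$ places the rest of its $C$ centers at a point of $Z$ nearest to $a_g$.
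\item Place the remaining $k-C\lfloor k/C\rfloor$ centers at any point of $Z$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
In every geodesic $\Lambda$-doubling space and for all $n\ge k$, Algorithm~\ref{alg:near} is a deterministic anonymous rule that returns exactly $k$ centers and
\begin{enumerate}[label=(\roman*),noitemsep]
\item is nearest-center strategyproof;
\item satisfies PRF up to $46\Lambda^{20}$ centers;
\item satisfies PF for groups of size $23\Lambda^8\,n/k$.
\end{enumerate}
For rational reports in a Euclidean space of fixed dimension, it runs in polynomial time.
\end{theorem}

If $k<C$, the rule is constant and (ii) and (iii) are vacuous. We therefore assume $k\ge C$, so that $s\le n$. The first four lemmas show that the rule is well defined and representative. The last three establish (i) and (iii).

\begin{lemma}\label{lem:group}
For any quota $s$, if $S\subseteq N$ has diameter at most $y$, then the groups with $\rho_g\le y$ take total weight more than $|S|-s$ from $S$.
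\end{lemma}
\begin{proof}
These groups are formed before all others. If $S$ retained weight at least $s$ after them, a ball of radius $y$ around a member of $S$ would yield another such group.
\end{proof}

\begin{lemma}\label{lem:sponsor}
Every active pair has an eligible group. Every group is eligible for fewer than $C$ pairs. In particular, $Z$ is finite.
\end{lemma}
\begin{proof}
Let $(p,r)$ be active with district $L$, and put $L^+=B(p,19r)$. Let $G$ consist of the groups with $\rho_g\le38r$ that take positive weight from an agent in $L^+$. Their anchors are within $57r$ of $p$. Lemma~\ref{lem:group}, applied to the agents in $L^+$, gives $f(L^+)\le|G|$. Applied to the agents in the heavy set $L$, it shows that some group in $G$ takes weight from an agent in $L$.

If some $g\in G$ has $\rho_g>r/16$, then $g$ is eligible. Otherwise, use (F) to choose for each $g\in G$ a group $h(g)$ with $\delta_{h(g)}>r/16$ and $d(a_g,a_{h(g)})\le r/16$. The anchors of the chosen groups are within $58r$ of $p$. If two different groups are chosen, the later one in farthest-first order has $\delta\le116r$ and is eligible.

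In the remaining case, a single group $h$ is chosen for all of $G$. The ball $A=B(a_h,r/8)$ then contains every agent from whom a group in $G$ takes weight, so $f(A)\ge|G|$. Since $A$ meets $L$, we have $A\subseteq L^+$. Thus
\[
f(A\cup L)\le f(L^+)\le|G|\le f(A).
\]
A small ball absorbs $L$, contradicting the activity of $(p,r)$.

For the second claim, fix $g$ and $\tau\in\{\rho_g,\delta_g\}$. As $16\cdot116<2^{11}$, at most $11$ scales satisfy~\eqref{eq:eligible}. By (N3), each contributes at most $\Lambda^8$ pairs. The total is at most $22\Lambda^8<C$.
\end{proof}

\begin{lemma}\label{lem:served}
If $S\subseteq N$ has at least $s$ members and diameter $y$, then $d(x_i,Z)\le2y$ for all $i\in S$. In particular, every agent in a heavy ball of radius $t$ is within $4t$ of $Z$.
\end{lemma}
\begin{proof}
We use induction over the finitely many possible diameters. If $y=0$, then $\{x_i\}$ is heavy and $x_i\in Z$. Otherwise, take the scale $r\in(y/2,y]$ and a point $p\in P_r$ within $r$ of $x_i$. All of $S$ lies in $B(p,3r)$, so the district of $(p,r)$ is heavy. If the pair is active, we are done.

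If not, a small or remote ball $B(z,t)$ absorbs the district. By (A1) and (A2), this ball is heavy and contains $x_j$ for some $j\in S$. Then $d(p,z)\le3r+t$, so it is not remote. It is therefore small, and its agents have diameter at most $r/4\le y/4$. By induction, $d(x_i,Z)\le d(x_i,x_j)+y/2\le2y$.
\end{proof}

\begin{lemma}\label{lem:prf}
Algorithm~\ref{alg:near} returns $k$ centers whose set of locations is exactly $Z$. The outcome satisfies PRF up to $46\Lambda^{20}$ centers.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:served} with $S=N$ shows that $Z\neq\emptyset$. By Lemma~\ref{lem:sponsor}, Step~4 is possible and leaves each group at least one center for Step~5. So exactly $k$ centers are placed, all in $Z$, and the point of every active pair receives one. If $\{p\}$ is heavy, Lemma~\ref{lem:group} with $y=0$ gives a group anchored at $p$. This group places a center at $p$ in Step~5.

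Now let $S$ have diameter $y$ and size at least $\ell n/k=\ell s/C$. Put $\theta=y/1024$, and let $H$ be the set of groups with $\rho_g\le\theta$ that take positive weight from $S$. By doubling, $S$ can be partitioned into at most $\Lambda^{11}$ sets of diameter at most $\theta$. Applying Lemma~\ref{lem:group} to each part gives $s|H|\ge|S|-\Lambda^{11}s$, so $|H|\ge\ell/C-\Lambda^{11}$.

The anchors of these groups are within $\theta$ of $S$, and so lie in one ball of radius $2y$. By (F) and doubling, at most $\Lambda^{12}$ groups in $H$ have $\delta_g>\theta$. Consider any other $g\in H$. By~\eqref{eq:eligible}, each center it places in Step~4 is within $58\cdot16\,\theta=928\theta$ of $a_g$. By Lemma~\ref{lem:served}, those it places in Step~5 are within $4\rho_g\le4\theta$ of $a_g$. All $C$ of its centers are therefore within $929\theta\le y$ of $S$. The number of such centers is at least
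\[
C\bigl(\ell/C-\Lambda^{11}-\Lambda^{12}\bigr)\ge\ell-46\Lambda^{20}.
\]
The argument includes the case $y=\theta=0$.
\end{proof}

The next lemma is the key to the incentive guarantee. Suppose that near some point $q$ there is an unopened net point at every sufficiently fine scale. Then all the complete quotas around $q$ are accounted for by a ball whose agents have no interest in $q$.

\begin{lemma}\label{lem:descent}
Let $q\notin Z$ and let $R$ be a scale. Suppose that for each scale $r\le R$ there is a point $p_r\in P_r\setminus Z$ with $d(p_r,q)\le2r$, and that $U=B(p_R,18R)$ is heavy. Then there are a scale $r^*\le R$, a ball $A$ remote from $(p_{r^*},r^*)$ and, if $r^*<R$, a ball $A^+$ small at scale $2r^*$, with the following properties. Each of these balls absorbs $U$, and every agent $i$ in either ball satisfies $d(x_i,Z)\le d(x_i,q)$.
\end{lemma}
\begin{proof}
For $r=R,R/2,\dots$ we construct a ball $A_r$ that absorbs $U$ and is small at scale $r$ or remote from $(p_r,r)$. We stop as soon as $A_r$ is remote. Each $A_r$ is heavy by (A2). No pair $(p_r,r)$ is active and $U$ is heavy, so $A_R$ exists.

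Suppose that $A_r=B(z,t)$ is not remote. Then $t\le r/8$ and $d(p_r,z)<5r$, whence
\[
A_r\subseteq B(q,8r)\subseteq B(p_{r/2},9r).
\]
The last ball is the district of $(p_{r/2},r/2)$, which is thus heavy. Let $A_{r/2}=B(z',t')$ be a ball that absorbs this district and is small at scale $r/2$ or remote from $(p_{r/2},r/2)$. By (A1) and (A2), $A_{r/2}$ absorbs $A_r$ and meets it. If $A_{r/2}$ is remote, then $2r+8t'\le d(p_{r/2},z')\le9r+t'$. So $t'\le r$ in either case, and $A_{r/2}\subseteq B(q,10r)\subseteq U$. Consequently,
\[
f(A_{r/2}\cup U)=f(U)\le f(A_r\cup U)=f(A_r)\le f(A_{r/2}\cup A_r)=f(A_{r/2}),
\]
so $A_{r/2}$ absorbs $U$.

If the construction never stopped, $B(q,8r)$ would be heavy for arbitrarily small $r$. As there are finitely many agents, $\{q\}$ would be heavy, contradicting $q\notin Z$. Let $r^*$ be the last scale. Put $A=A_{r^*}$ and, if $r^*<R$, put $A^+=A_{2r^*}$.

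Let $t$ be the radius of $A$. By remoteness, every point of $A$ is at distance at least $2r^*+7t$ from $q$. By Lemma~\ref{lem:served}, every agent in $A$ is within $4t$ of $Z$. The ball $A^+$ has radius at most $r^*/4$ and meets $A$. Its points are therefore at distance at least $3r^*/2$ from $q$, while its agents are within $r^*$ of $Z$.
\end{proof}

Geodesics are needed only for the following observation. For all $q,x\in\X$ and every scale $r\le d(q,x)$,
\begin{equation}\label{eq:geo}
\text{some }p\in P_r\text{ satisfies }\ d(p,q)\le2r\ \text{ and }\ d(p,x)\le d(q,x).
\end{equation}
To find $p$, walk a distance $r$ along a shortest path from $q$ to $x$ and apply (N2).

\begin{lemma}\label{lem:sp}
Algorithm~\ref{alg:near} is nearest-center strategyproof.
\end{lemma}
\begin{proof}
Consider an agent with true location $x$. Let $f$ and $Z$ refer to the profile in which she reports $x$, and let $\hat f$ and $\hat Z$ refer to the profile in which she lies. Suppose for contradiction that some $q\in\hat Z$ has
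\[
D:=d(x,q)<d(x,Z).
\]
In particular, $q\notin Z$. Let $\hat r$ be a scale such that $(q,\hat r)$ is active after the lie. If there is none, then $\{q\}$ is heavy after the lie and we put $\hat r=0$. In both cases, $V=B(q,18\hat r)$ satisfies $\hat f(V)\ge1$.

Since only this agent changes her report, every $W\subseteq\X$ satisfies
\begin{equation}\label{eq:mono}
\hat f(W)\le f(W)\ \text{ if }x\in W,\qquad\qquad \hat f(W)\ge f(W)\ \text{ if }x\notin W.
\end{equation}
If $D=\hat r=0$, this makes $\{q\}$ heavy before the lie, which is impossible. So we can let $R$ be the largest scale not exceeding $\max\{D,\hat r\}$.

For scales $r\le\hat r$, put $p_r=q$, which lies in $P_r$ by (N1). For scales $\hat r<r\le R$, we have $r\le D$ and obtain $p_r$ from~\eqref{eq:geo}. Every $p_r$ is within $D$ of $x$ and hence lies outside $Z$. Let $U=B(p_R,18R)$. It contains $x$ because $D<2R$. It also contains $V$: either $\hat r=R$ and $V=U$, or $\hat r\le R/2$ and $V\subseteq B(p_R,11R)$. Hence $f(U)\ge\hat f(U)\ge\hat f(V)\ge1$.

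Apply Lemma~\ref{lem:descent} to the truthful profile, obtaining $r^*$, $A=B(z,t)$ and possibly $A^+$. Since $d(x,Z)>d(x,q)$, neither ball contains $x$. By~\eqref{eq:mono},
\[
\hat f(A\cup U)\le f(A\cup U)=f(A)\le\hat f(A),
\]
and likewise for $A^+$. Thus these balls still absorb $U$, and therefore $V$, after the lie. Each possible value of $\hat r$ now gives a contradiction.
\begin{itemize}[noitemsep]
\item If $\hat r>r^*$, then $r^*<R$ and $A^+$ is small at scale $\hat r\ge2r^*$. So $(q,\hat r)$ is not active after the lie.
\item If $\hat r=r^*$, then $p_{r^*}=q$ and $A$ is remote from $(q,\hat r)$. So the pair is not active after the lie.
\item If $0<\hat r<r^*$, then $d(q,z)\ge2r^*+8t\ge4\hat r+8t$. Again $A$ is remote from $(q,\hat r)$.
\item If $\hat r=0$, then (A2) forces $q\in A$. But $d(q,z)\ge2r^*+8t>t$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:pf}
The outcome of Algorithm~\ref{alg:near} satisfies PF for groups of size $s$.
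\end{lemma}
\begin{proof}
Suppose that $|S|\ge s$ and $d(x_i,q)<d(x_i,Z)$ for all $i\in S$. Then $q\notin Z$. Let $x$ be the location of a member of $S$ farthest from $q$, and put $D=d(x,q)$. We have $D>0$, since otherwise $\{q\}$ is heavy. Let $R$ be the largest scale not exceeding $D$, and choose $p_r$ by~\eqref{eq:geo} for all $r\le R$. These points are within $D$ of $x$, so they lie outside $Z$. The ball $U=B(p_R,18R)$ contains all of $S$ and is heavy. By (A1) and (A2), the ball $A$ given by Lemma~\ref{lem:descent} contains a member $i$ of $S$. This member has $d(x_i,Z)\le d(x_i,q)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rule is deterministic and anonymous by construction, and Lemmas~\ref{lem:prf}, \ref{lem:sp} and~\ref{lem:pf} give (i)--(iii). It remains to bound the running time in Euclidean space $\R^m$ for fixed $m$.

Take $\Lambda=5^m$ and $P_r=(r/\lceil\sqrt m\rceil)\,\mathbb Z^m$. Properties (N1) and (N2) are immediate. The lattice cells centered in a ball of radius $58r$ lie in a ball of radius $59r$, whose volume is at most $(59r\sqrt{2\pi e/m})^m$. There are therefore at most $500^m$ of them, which gives (N3).

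The groups and their farthest-first order can be computed in polynomial time. By Lemma~\ref{lem:sponsor}, only pairs with an eligible group can be active. There are fewer than $k$ such pairs, and they can be listed from~\eqref{eq:eligible}. For a given pair, whether $B(z,t)$ is small, is remote, and absorbs the district is determined by the signs of $n+O(1)$ polynomials of degree at most two in the $m+1$ variables $(z,t)$. For a fixed number of variables, all realizable sign patterns of such a family can be listed in polynomial time~\cite{BPR}. Activity can thus be decided in polynomial time.
\end{proof}

The theorem also has a welfare consequence. For any set $Y$ of $\kappa$ points, part (iii) applied to each point of $Y$ shows that fewer than $\kappa s$ agents strictly prefer $Y$ to the outcome.

\begin{corollary}
Let $\varepsilon>0$ and $k\ge C\kappa/\varepsilon$. For every set $Y$ of $\kappa$ points, the outcome $X$ of NEAR satisfies $d(x_i,X)\le d(x_i,Y)$ for all but at most $\varepsilon n$ agents. In particular, this holds when $Y$ is an optimal $\kappa$-median, $\kappa$-means or $\kappa$-center solution.
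\end{corollary}

\section{Fairness with Order-Statistic Strategyproofness}

In this section, $\X$ is Euclidean space $\R^m$. Let $Q(x,X)=\sum_{c\in X}\|x-c\|^2$. A violation of order-statistic strategyproofness strictly lowers $Q(x_i,\cdot)$. It therefore suffices to design rules under which no agent can lower this sum. Our first rule gives the centers the same mean and total variance as the reports.

\begin{theorem}\label{thm:moment}
In every Euclidean space and for all $n\ge k\ge2$, there is a deterministic order-statistic strategyproof rule that satisfies PRF up to two centers.
\end{theorem}
\begin{proof}
Give each agent weight $1$. Form $k-2$ groups in turn, each by removing weight $n/k$ from a set of agents of the smallest possible diameter. Let $c_g$ be the weighted mean of group $g$, and $v_g$ its weighted mean squared distance from $c_g$. Let $b$ and $v$ be the corresponding quantities for the remaining weight $2n/k$. Fix a unit vector $e$. Return the points $c_g$ and the two points $b\pm\sigma e$, where $\sigma^2=v+\frac12\sum_gv_g$. For every $x$,
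\[
Q(x,X)=\sum_g\bigl(\|x-c_g\|^2+v_g\bigr)+2\bigl(\|x-b\|^2+v\bigr)=\frac kn\sum_{j\in N}\|x-x_j\|^2,
\]
where the $x_j$ are the reports. An agent located at $x$ minimizes this by reporting $x$.

Let $S$ have diameter $y$ and size at least $\ell n/k$. While $S$ retains weight at least $n/k$, each new group has diameter at most $y$. If such a group takes weight from a member of $S$, its mean is within $y$ of that member. This phase ends when $S$ has weight below $n/k$ or all $k-2$ groups have been formed. In both cases, $S$ retains weight at most $2n/k$. Hence at least $\ell-2$ of these groups took weight from $S$.
\end{proof}

This is an existence result, and the two balancing centers may be far from all agents. Our second rule is efficient and loses no center, at the price of relaxing distances. Percentiles fix the coordinate values on each axis. Since $Q$ does not depend on how these values are combined into points, the combination can be chosen purely for fairness.

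\begin{theorem}\label{thm:latin}
In Euclidean space $\R^m$, there is a deterministic order-statistic strategyproof rule that runs in polynomial time and satisfies $(1+\sqrt m)$-approximate PRF.
\end{theorem}
\begin{proof}
Run the grouping procedure with quota $n/k$, obtaining $k$ groups. For an axis $j$ and $t\in\{1,\dots,k\}$, let $q_{jt}$ be the $\lceil tn/k\rceil$-th smallest reported $j$-th coordinate. We claim that, for each $j$, the groups can be matched bijectively to the indices $t$ so that each group $g$ receives a value $q_{jt}$ in $I_g=[a_{gj}-\rho_g,\,a_{gj}+\rho_g]$.

Take any set of groups and a connected component of the union of their intervals. If the component is formed by $u$ groups, it contains the $j$-th coordinates of at least $un/k$ agents. These coordinates occupy consecutive ranks $\alpha+1,\dots,\beta$. The component therefore contains $q_{jt}$ for at least $\lfloor\beta k/n\rfloor-\lfloor\alpha k/n\rfloor\ge u$ indices $t$. Summing over components verifies Hall's condition and proves the claim.

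Let the center of group $g$ have its matched values as coordinates. This center is within $\sqrt m\,\rho_g$ of $a_g$, and hence within $(1+\sqrt m)\rho_g$ of every agent from whom $g$ takes weight. If $S$ has diameter $y$ and size at least $\ell n/k$, then by Lemma~\ref{lem:group} at least $\ell$ groups with $\rho_g\le y$ take weight from $S$. This gives the fairness guarantee.

Finally, for $x=(\xi_1,\dots,\xi_m)$ we have $Q(x,X)=\sum_j\sum_t(\xi_j-q_{jt})^2$, whichever matchings are used. An agent at $x$ cannot lower a value $q_{jt}>\xi_j$ or raise a value $q_{jt}<\xi_j$. She therefore cannot lower any term.
\end{proof}

\section{Limits of Exact Proportionality}

We now show that some loss is unavoidable in general. Both results concern UP, so they exclude $\gamma$-approximate PRF for every $\gamma$. The first uses a theorem of Schummer and Vohra~\cite{SV}: on a circle with the shortest-path metric, every strategyproof and onto rule for one center has a dictator, that is, a fixed agent whose report is always selected.

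\begin{theorem}\label{thm:circle}
Let $k\ge2$ and $n=uk$ for an integer $u\ge2$. In the unconstrained setting on a circle, no deterministic order-statistic strategyproof rule satisfies UP.
\end{theorem}
\begin{proof}
Suppose that such a rule exists, and fix distinct points $p$ and $q$. For a set $T$ of $u$ agents, let everyone outside $T$ report $p$. UP places $k-1$ centers at $p$, and the remaining center defines a one-center rule $F_T$ for the agents in $T$. It is onto by UP. It is strategyproof, since moving one center closer while fixing the others improves the sorted distance vector. So $F_T$ has a dictator.

Call agent $j$ \emph{decisive} if $q$ is selected when $j$ reports $q$ and everyone else reports $p$. For any $T$ containing $j$, she is decisive exactly when she is the dictator of $F_T$. Hence every set of $u$ agents contains exactly one decisive agent. But either two agents are decisive or at least $n-1\ge u$ are not, and both cases give a contradiction.
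\end{proof}

The second result shows that the loss in Theorem~\ref{thm:main} cannot be reduced to zero.

\begin{theorem}\label{thm:glasses}
There is a geodesic doubling space in which, for $n=6$ and $k=3$, no deterministic nearest-center strategyproof rule satisfies UP.
\end{theorem}
\begin{proof}
Join two circles of circumference $303$ by a path of length $1000$, and suppose that such a rule exists. We place three agents at integer positions on each circle. A configuration on one circle has \emph{type} $(e_1,e_2,e_3)$ if the arc opposite its $j$-th agent has length $101+e_j$. We only use types with all $|e_j|\le7$ and a unique largest entry. The agent with that entry is the \emph{winner}.

An agent can open a center at another agent's location by reporting that location. Her truthful cost is therefore at most the distance to her nearest neighbor. Call a circle \emph{poor} if at most one center is within distance $200$ of it. In every profile, at least one circle is poor.

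We claim that the center serving a poor circle is at the winner. Choose coordinates in which the agents are at $0$, $\alpha$ and $\alpha+\beta$, with the winner at $\alpha$. We may assume $\alpha\le\beta<\eta$, where $\eta$ is the length of the third arc. A point of the circle within $\alpha$ of the first two agents lies in $[0,\alpha]$. The only such point within $\beta$ of the third agent is $\alpha$, and it is at distance exactly $\beta$. A center off the circle is also excluded, since the attachment point of the path would then satisfy all three bounds strictly. This proves the claim.

Consider the following five moves, each labeled with the agent who moves:
\[
(1,0,-1)\xrightarrow{1}(1,2,-3)\xrightarrow{2}(-5,2,3)\xrightarrow{3}(4,-7,3)\xrightarrow{3}(1,-4,3)\xrightarrow{1}(1,0,-1).
\]
In each move, the mover travels at most $9$ and is the winner at exactly one end. With the other circle fixed, the circle cannot be poor at both ends. Otherwise the mover could reduce her cost from at least $94$ to at most $9$ by lying.

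The five moves rotate the configuration by an integer distance. Repeating them $303$ times gives a closed walk of odd length $M=1515$. Consider the $M^2$ ways of choosing one position of this walk for each circle. For a fixed position on the other circle, a circle is poor in at most $(M-1)/2$ positions. So at most $M(M-1)<M^2$ of the choices have a poor circle, a contradiction.
\end{proof}

\section{Discussion}

Exact proportional representation can conflict with truthfulness even when centers are unconstrained. In spaces of bounded dimension, however, the conflict is confined to a constant number of centers per group, and resolving it requires neither randomization nor payments.

Several questions remain. We have not optimized the constants in Theorem~\ref{thm:main}, so its guarantees are informative only for large $k$, and it promises nothing to groups of a few times $n/k$ agents. We do not know whether the loss must grow with the dimension, or whether it can be zero in the Euclidean plane. Our two incentive notions are achieved by different rules, and it would be valuable to have one rule that achieves both or that resists coalitions. Finally, the incentive proof relies on observation~\eqref{eq:geo}, which can fail for a finite candidate set. Whether a bounded loss suffices in the discrete Euclidean setting is open.

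\end{document}
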